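\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\pred}[1]{\mathtt{#1}}
\newcommand{\FO}{\mathrm{FO}^2}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\wt}{\mathrm{w}}
\newcommand{\wf}{\bar{\mathrm{w}}}
\newcommand{\nP}{\mathcal{P}}
\newcommand{\nQ}{\mathcal{Q}}
\newcommand{\nR}{\mathcal{R}}
\DeclareMathOperator{\WFOMC}{WFOMC}

\title{A Converse to Skolemization for\\ Weighted First-Order Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skolemization for weighted first-order model counting replaces existential quantifiers by new predicates whose weights cancel the unwanted models. On two-variable input it produces a universal two-variable theory, whose models can be counted in polynomial time. We ask what else cancellation can express in such a theory. We give a complete answer for constraints that do not distinguish a structure from a disjoint union of copies of it, such as transitivity, functionality and acyclicity. A constraint of this kind has a modular two-variable Skolemization with real weights if and only if it is definable in two-variable logic with a parity quantifier. Complex weights add the other moduli and nothing more. If the constraint is first-order, it must already be expressible with two variables. The proof runs Skolemization backwards: a local procedure recovers the quantifiers from the weights, and a tensor power argument bounds its number of rounds. It also determines which graph properties are partition functions of weighted graphs.
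\end{abstract}

\section{Introduction}

Weighted first-order model counting (WFOMC) sums the weights of the models of a sentence over a finite domain. It is the task to which lifted probabilistic inference is usually reduced. For universally quantified sentences with two logical variables, it can be solved in time polynomial in the domain size~\cite{vdb}. With three variables it can be $\#\mathrm{P}_1$-hard~\cite{beame}.

Van den Broeck, Meert and Darwiche~\cite{vmd} carried the positive result over to all of two-variable logic. Their \emph{Skolemization} relaxes each existential quantifier, and uses a predicate with a negative weight to cancel the models that the relaxation lets in. The transformation is independent of the domain. It is also \emph{modular}, so that further sentences can be added afterwards.

Nothing in this idea seems specific to existential quantifiers. Signed sums compute M\"obius functions and Euler characteristics, and one may hope that better weights would also encode transitivity, acyclicity, or the least model of a recursive program. Any such encoding could be handed to an existing model counter and combined freely with other encodings. This raises the question of which constraints have a modular Skolemization with two variables.

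Our main contribution is a \emph{converse} to Skolemization. It applies to every constraint that is unaffected by taking disjoint copies of a structure. For these constraints, real weights provide exactly two quantifiers: ``there exists'' and ``there is an odd number of''. Complex weights provide counting modulo any fixed number, and nothing else. We assume nothing about how the encoding was built. For constraints that are affected by copying, the converse can fail, but we show that it still holds on structures made of a suitable number of copies.

The result has several consequences. First, Skolemization cannot bring a first-order sentence of this kind down to two variables unless logical equivalence already can. Second, functionality, acyclicity, connectivity and recursion cannot be encoded with fixed weights. Finally, we obtain a logical description of all graph homomorphism partition functions that take only the values zero and one.

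\section{Weighted First-Order Model Counting}

We first fix the logic, and then say what it means to Skolemize a constraint that need not be given by a sentence.

\subsection{Background}

Let $\sigma$ be a finite set of unary and binary predicates. Formulas may use equality and contain no functions. A \emph{structure} interprets $\sigma$ over a finite nonempty domain. A \emph{constraint} is a class of structures closed under isomorphism. We write $A+A'$ for a disjoint union and $mA$ for the disjoint union of $m$ copies of $A$.

A \emph{sort} is a truth assignment to the atoms $\pred{P}(x)$ and $\pred{R}(x,x)$ of $\sigma$. A \emph{link} is a truth assignment to the atoms $\pred{R}(x,y)$ and $\pred{R}(y,x)$. The all-false link is $0$, and $\bar t$ is the link $t$ with $x$ and $y$ exchanged. A structure gives a sort to each element and a link $t_{uv}$ to each ordered pair of distinct elements. These elements are \emph{neighbors} when $t_{uv}\neq0$. We also read a link as a formula $t(x,y)$, which includes the conjunct $x\neq y$.

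The logic $\FO[N]$ extends two-variable logic $\FO$ with quantifiers $\exists^{r \bmod N}$, stating that the number of witnesses is congruent to $r$ modulo $N$. Thus $\FO[1]$ is equivalent to $\FO$. The \emph{local formulas} of modulus $N$ are built from the atoms $\pred{P}(x)$ and $\pred{R}(x,x)$ by Boolean connectives and the constructs
\[
\exists y,\ t(x,y)\land\theta(y) \qquad\text{and}\qquad \exists^{r \bmod N} y,\ t(x,y)\land\theta(y),
\]
where $t\neq0$ and $\theta$ is local. A \emph{local sentence} is a Boolean combination of sentences $\exists x,\theta(x)$ with $\theta$ local. By reusing variables, it can be written in $\FO[N]$.

\subsection{Definitions}

Let $\wt$ and $\wf$ map predicates to complex numbers. The weight of an interpretation has one factor $\wt(\pred P)$ for each true ground atom of each predicate $\pred P$, and one factor $\wf(\pred P)$ for each false one. The total weight of the models of $\Delta$ over domain $D$ is $\WFOMC(\Delta,D,\wt,\wf)$.

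\begin{definition}[Two-Variable Skolemization]\label{def:skolem}
Let $\Delta$ be a sentence $\forall x,\forall y,\psi$, where $\psi$ has no quantifiers or constants and may contain new predicates of arity at most two. Let the predicates of $\sigma$ have weight one in both $\wt$ and $\wf$. The triple $(\Delta,\wt,\wf)$ is a \emph{two-variable Skolemization} of a constraint $K$ iff
\[
\WFOMC(\Delta\land\phi,D,\wt,\wf)=\bigl|\{A\in K : A \text{ has domain } D \text{ and } A\models\phi\}\bigr|
\]
for every domain $D$ and every sentence $\phi$ over $\sigma$ and the constants in $D$.
\end{definition}

This is the modularity property of~\cite{vmd}. Since $\phi$ can describe a single structure, it says that the expansions of $A$ to models of $\Delta$ have total weight $1$ when $A\in K$, and $0$ otherwise. The encoding therefore stays correct when weights are later put on~$\sigma$.

\begin{definition}[Copy Invariance]
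A constraint $K$ is \emph{copy-invariant} iff for all $A$ and $m\geq1$, we have $A\in K$ exactly when $mA\in K$.
\end{definition}

Every constraint that is checked separately on each connected component is copy-invariant, and so is every Boolean combination of such constraints. Examples are transitivity, functionality, degree conditions, acyclicity, planarity, colorability, and reachability from a set of sources.

\section{Reversing Skolemization for WFOMC}

\subsection{Characterization}

We can now state our main result. Let $\FF$ be a subfield of $\CC$. Call $N$ \emph{admissible} when $\FF$ contains a primitive $N$th root of unity. For the rationals and the reals, the admissible numbers are $1$ and $2$.

\begin{theorem}[Converse]\label{thm:main}
For a copy-invariant constraint $K$, the following are equivalent.
\begin{itemize}
\item[(a)] $K$ has a two-variable Skolemization with weights in $\FF$.
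\item[(b)] $K$ is definable in $\FO[N]$ for an admissible $N$.
\item[(c)] $K$ is definable by a local sentence of admissible modulus.
\end{itemize}
\end{theorem}

Clearly (c) implies (b). That (a) implies (c) is a special case of the next theorem, which holds for all constraints. It is proven in Appendix~\ref{app:local}.

\begin{theorem}[Locality]\label{thm:local}
Suppose that $K$ has a two-variable Skolemization with weights in $\FF$. There exist $m\geq1$ and a local sentence $\Psi$ of admissible modulus $N$ such that, for every structure $A$,
\[
mA\in K \quad\text{iff}\quad A\models\Psi.
\]
If all binary predicates have nonnegative real weights, we can take $N=1$.
\end{theorem}

The remaining implication combines the procedure of~\cite{vmd} with the standard roots-of-unity filter.

\begin{proposition}\label{prop:forward}
If $N$ is admissible, every sentence of $\FO[N]$ has a two-variable Skolemization with weights in $\FF$. For sentences of $\FO$, all new predicates are unary.
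\end{proposition}

\begin{proof}
Write the sentence as $\forall x,\theta$, adding a vacuous quantifier if necessary. We eliminate the quantifiers of $\theta$ from the inside out. Up to exchanging variables, an innermost one binds $y$ in a quantifier-free formula $\phi(x,y)$. All formulas that we add are universally quantified, and all weights not mentioned are one.

As in~\cite{vmd}, we replace $\exists y,\phi$ by $\pred Z(x)$ and add $\pred Z(x)\lor\neg\phi$, $\pred S(x)\lor\pred Z(x)$ and $\pred S(x)\lor\neg\phi$, with $\wf(\pred S)=-1$. Summing out $\pred S(x)$ gives $1$ when $\pred Z(x)$ has the intended value, and $0$ otherwise.

We replace $\exists^{r\bmod N}y,\phi$ by $\pred Z_r(x)$. With $i$ and $j$ ranging over $\ZZ/N$, we require that exactly one $\pred S_i(x)$ and exactly one $\pred Z_j(x)$ hold, and add
\[
\pred T_i(x,y)\Leftrightarrow \pred S_i(x)\land\phi(x,y),\qquad
\pred U_{ij}(x)\Leftrightarrow \pred S_i(x)\land\pred Z_j(x).
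\]
For a primitive $N$th root of unity $\zeta$, set $\wt(\pred T_i)=\zeta^i$ and $\wt(\pred U_{ij})=\zeta^{-ij}/N$. Suppose that $x$ has $n$ witnesses and $\pred Z_j(x)$ holds. Summing out $\pred S$, $\pred T$ and $\pred U$ gives $\frac1N\sum_i\zeta^{i(n-j)}$, which is $1$ when $n\equiv j$ and $0$ otherwise. Hence only the intended interpretation of the $\pred Z$ predicates contributes, and it has total weight one.
\end{proof}

\subsection{Algorithm}

To prove Theorem~\ref{thm:local}, we have to extract quantifiers from weights. The appendix first reduces an arbitrary Skolemization to finitely many objects of the following kind.

\begin{definition}[Template]
A \emph{template} $H=(C,a,B)$ has a finite set $C$ of \emph{colors}, each with a sort, a weight $a(c)\in\CC$ for each color, and \emph{edge weights} $B_t(c,d)=B_{\bar t}(d,c)\in\CC$ for each link $t\neq0$. A \emph{multigraph} $G$ has a finite, possibly empty set $V$ of sorted vertices, and a finite multiset of edges $(u,v,t)$ with $t\neq0$. We allow $u=v$. A \emph{coloring} is a sort-preserving map $f:V\to C$. The \emph{partition function} of $H$ is
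\[
Z_H(G)=\sum_f\ \prod_{v\in V}a(f(v))\prod_{(u,v,t)\in G}B_t(f(u),f(v)).
\]
\end{definition}

We regard a structure as a multigraph with one edge for each pair of neighbors. The orientation of that edge does not matter.

A \emph{network} on a structure $A$ has a finite color set $C_v$ with weights $a_v$ for each element $v$. For neighbors $v$ and $u$, it has a matrix $M_{vu}$ indexed by $C_v\times C_u$, whose transpose is $M_{uv}$. Its \emph{value} is the sum, over all choices of one color per element, of the product of the chosen weights and of one matrix entry per pair of neighbors. In the network $H(A)$, the set $C_v$ consists of the colors with the sort of $v$, and $a_v$ and $M_{vu}$ are restrictions of $a$ and $B_{t_{vu}}$. Its value is $Z_H(A)$.

The \emph{rows} of a color $c\in C_v$ are the vectors $M_{vu}(c,\cdot)$, one for each neighbor $u$. The color is \emph{dead} when its weight or one of its rows is zero, and \emph{live} otherwise. Two live colors of $v$ are \emph{parallel} when their rows are proportional for each neighbor. The algorithm repeats the following step.

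\begin{definition}[Round]\label{def:round}
Simultaneously at all elements $v$, delete the dead colors, and keep only the first color $c_0$ of each parallel class, in some fixed order. Give $c_0$ the weight
\[
\sum_{c\text{ parallel to }c_0} a_v(c)\prod_{u}\lambda_{vu}(c),
\qquad\text{where } M_{vu}(c,\cdot)=\lambda_{vu}(c)\,M_{vu}(c_0,\cdot)
\]
and $u$ ranges over the neighbors of $v$. Then restrict the matrices to the remaining colors.
\end{definition}

A round preserves the value of the network. For a general template it may achieve nothing. For example, it does not simplify the network that counts the proper two-colorings of a cycle. The templates that arise from a Skolemization behave differently, as we prove in Appendix~\ref{app:term}.

\begin{theorem}[Termination]\label{thm:term}
Suppose that, for some integer $e\geq2$, we have $Z_H(G)^e=Z_H(G)$ for all multigraphs $G$. Then there is a number $\ell$ such that, for every structure $A$, applying $\ell$ rounds to $H(A)$ leaves at most one color at each element.
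\end{theorem}

\subsection{Intuition}

A round inspects the neighbors of an element in only two ways. To find dead and parallel colors, it asks whether there \emph{exists} a neighbor of a certain kind. To compute new weights, it multiplies the factors $\lambda$. When these are $N$th roots of unity, it only needs to count neighbors \emph{modulo} $N$. The outcome of $\ell$ rounds is then described by local formulas of depth $\ell$.

The difficulty is to bound $\ell$ independently of the structure. Suppose that some element keeps two colors for a long time. If we run $k$ independent copies of the template side by side, that element keeps $2^k$ colors equally long. For suitable $k$, however, the $k$ copies have the same partition function as one copy. This forces their template to shrink to the original size under a fixed sequence of merges and deletions that never looks at the structure. Rounds are at least as effective as that sequence, which gives a contradiction once $2^k$ exceeds the original number of colors.

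\subsection{Examples}

Consider the Skolemization of $\forall x,\exists y,\pred{WorksFor}(x,y)\lor\pred{Boss}(x)$ from~\cite{vmd}. It has $\wf(\pred S)=-1$ and the clauses
\[
\pred S(x)\lor\neg\pred{WorksFor}(x,y),\qquad \pred S(x)\lor\neg\pred{Boss}(x).
\]
A person who is neither a boss nor self-employed has two colors, $\pred S$ and $\neg\pred S$, with weights $1$ and $-1$. If she works for someone, then $\neg\pred S$ has a zero row and is deleted. Otherwise the two colors have equal rows and merge into one of weight zero. A single round has recovered the existential quantifier.

As a second example, take undirected graphs and two colors $\pm1$ of weight $1/2$, with edge weight $B(c,d)=cd$ (see~\cite{fls}). The colors are parallel with $\lambda=-1$. They merge into one of weight $(1+(-1)^{\deg v})/2$, and we recover the sentence that all degrees are even.

\subsection{Properties}

When the constraint is first-order, modular quantifiers are of no use, and the original procedure is already as expressive as any other.

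\begin{corollary}\label{cor:fo}
For a copy-invariant constraint $K$, the following are equivalent.
\begin{itemize}
\item[(a)] $K$ is first-order definable and has a two-variable Skolemization.
\item[(b)] $K$ has a two-variable Skolemization without new binary predicates.
\item[(c)] $K$ is definable in $\FO$.
\end{itemize}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:forward}, (c) implies (a) and (b). By Theorem~\ref{thm:local}, (b) implies (c). Assume (a), and let $\Psi$ be a local sentence of modulus $N$ that defines $K$. Obtain $\Psi_0$ from $\Psi$ by replacing each subformula $\exists^{r\bmod N}y,\phi$ by true if $r\equiv0$, and by false otherwise.

Let $A[n]$ result from replacing each element of $A$ by $n$ clones of the same sort. Clones of one element have link $0$, and clones of distinct $u$ and $v$ have link $t_{uv}$. This multiplies all neighbor counts by $n$. By induction on local formulas, $A[n]\models\Psi$ is equivalent to $A\models\Psi$ when $n\equiv1 \pmod N$, and to $A\models\Psi_0$ when $n\equiv0\pmod N$. Let $n$ be a multiple of $N$ that exceeds the quantifier rank of a first-order definition of $K$. That definition cannot separate $A[n]$ from $A[n+1]$, since Duplicator wins the Ehrenfeucht--Fra\"iss\'e game by answering with clones of the same element. Hence $\Psi_0$ defines $K$.
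\end{proof}

Copy invariance cannot be dropped from Theorem~\ref{thm:main} or Corollary~\ref{cor:fo}. With $\oplus$ denoting exclusive or, the sentence
\[
\forall x,\forall y,\forall z,\ \pred{Enemy}(x,z)\Leftrightarrow\pred{Enemy}(x,y)\oplus\pred{Enemy}(y,z)
\]
says that people form two opposing camps, one of which may be empty. The formula $\pred{Enemy}(x,y)\Leftrightarrow\pred S(x)\oplus\pred S(y)$ has two solutions $\pred S$ on its models and none elsewhere. Adding a true proposition of weight $1/2$ gives a two-variable Skolemization. Yet the sentence separates $K_{3,3}$ from the triangular prism. No sentence of $\FO[N]$ does so, because both graphs are $3$-regular on six vertices.

Our proof also answers a question that makes no mention of model counting. Call a class of nonempty simple graphs \emph{representable} when its indicator function is the partition function of a graph with vertex and edge weights.

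\begin{corollary}\label{cor:hom}
A class of graphs is representable with complex weights iff it is defined by a sentence $\forall x,\theta(x)$ with $\theta$ local. It is representable with real weights iff $\theta$ can be chosen of modulus two.
\end{corollary}

\noindent The proof is in Appendix~\ref{app:hom}.

\section{WFOMC Encodings}

By Theorem~\ref{thm:main}, we can rule out all two-variable Skolemizations of a copy-invariant constraint by showing that no local sentence defines it. We illustrate this for the two probabilistic languages encoded in~\cite{vmd}.

\subsection{Markov Logic Networks}

A weighted formula $\phi(x)$ is encoded by the constraint $\forall x,\pred P(x)\Leftrightarrow\phi(x)$, where $\pred P$ carries the weight. If the truth of $\phi(x)$ depends only on the connected component of $x$, this constraint is copy-invariant. By Corollary~\ref{cor:fo}, it can then be Skolemized into two variables only if it is equivalent to a two-variable sentence.

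Suppose for example that $\phi(x)$ says that $x$ belongs to a triangle of friends. Take undirected cycles of length three and four, with $\pred P$ true everywhere. Every element has two neighbors, so all seven elements satisfy the same local formulas. Only the first cycle satisfies the constraint, which therefore has no two-variable Skolemization. The same two cycles rule out bipartiteness and, once made reflexive, transitivity.

\subsection{Probabilistic Logic Programs}

The encoding of ProbLog in~\cite{vmd} uses Clark's completion and is stated for tight programs. Now consider the recursive two-variable program
\begin{align*}
\pred{Smokes}(x)&\ \text{:-}\ \pred{Stress}(x).\\
\pred{Smokes}(x)&\ \text{:-}\ \pred{Friends}(x,y),\ \pred{Smokes}(y).
\end{align*}
The constraint that $\pred{Smokes}$ is the least model of these rules is copy-invariant. It holds for a directed path of smokers that ends in the only stressed person. It fails when we add a disjoint directed cycle of three unstressed smokers. A local formula of depth $d$ cannot tell an element of the cycle from an element of the path at distance more than $d$ from both ends. Hence no local sentence defines the constraint. Whatever predicates and weights one adds, the completion cannot be repaired modularly within two variables.

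\section{Liftability Implications}

Two-variable logic remains domain-liftable with a functionality axiom~\cite{kl}, with counting quantifiers~\cite{kuz21}, with an acyclicity or connectivity axiom~\cite{mbs}, and with modular quantifiers~\cite{sun}. These results use dedicated algorithms, or interpolate from a number of weight settings that grows with the domain. Theorem~\ref{thm:main} tells us when a fixed rewriting would have sufficed.

\begin{itemize}
\item[--] \emph{Modular quantifiers} can be Skolemized by Proposition~\ref{prop:forward}, and parity needs only rational weights. For every $k\geq3$, the constraint that all degrees are divisible by $k$ needs non-real weights. Indeed, local sentences of modulus two do not separate $k$-regular from $(k+2)$-regular graphs.
\item[--] \emph{Functionality} cannot be Skolemized. A local sentence of modulus $N$ does not separate a directed cycle $A$ from $A[N+1]$.
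\item[--] \emph{Acyclicity} cannot be Skolemized, by the path and cycle argument above.
\item[--] \emph{Connectivity} cannot be Skolemized either, although it is not copy-invariant. Otherwise we could substitute $\pred E(x,y)\lor(x\neq y\land\pred P(x)\land\pred P(y))$ for the edge predicate $\pred E$, and conjoin Skolemizations of $\exists x,\pred P(x)$ and of the graph axioms for $\pred E$. This would encode that every component meets $\pred P$, which the path and cycle argument excludes.
\end{itemize}

These are limits on modular encodings with fixed weights. They do not imply that the corresponding counting problems are hard.

\section{Related Work}

The closest earlier work is the Skolemization of Van den Broeck, Meert and Darwiche~\cite{vmd}, from which we take the notion of modularity. Beame et al.~\cite{beame} give related transformations, as well as the cell decomposition used in Appendix~\ref{app:local}. Ku\v{z}elka~\cite{kuz20} uses roots of unity as weights in Markov logic. Sun et al.~\cite{sun} prove that two-variable logic with counting and modular quantifiers is liftable, so Proposition~\ref{prop:forward} adds no new liftable class. This line of work shows what can be encoded or counted. We know of no earlier converse.

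Partition functions of weighted graphs have been characterized algebraically, by Freedman, Lov\'asz and Schrijver~\cite{fls} for positive vertex weights, by Schrijver~\cite{sch} for unit vertex weights, and by Cai and Govorov~\cite{cg19} in general. Their criteria range over infinite families of matrices, identities or tensors, and have been used to exclude individual functions such as the number of perfect matchings. They do not list the Boolean functions that satisfy them, as Corollary~\ref{cor:hom} does. Our Lemma~\ref{lem:template} is a representation lemma in this tradition, and follows~\cite{sch} in its use of the Nullstellensatz. Lemma~\ref{lem:reduced}(i) is a weak form of the uniqueness theorem of Lov\'asz~\cite{lov}, which Cai and Govorov~\cite{cg20} extended to arbitrary weights.

Several other ingredients have precedents. Merging proportional rows is a common step in dichotomy proofs, for instance in~\cite{ggjt}. Theorem~\ref{thm:term} is a counting analogue of a result of Larose, Loten and Tardif~\cite{llt}, who show that the constraint satisfaction problem of a core is first-order definable iff its square dismantles to its diagonal. Our comparison of folding strategies follows Takahashi's treatment of parallel reduction~\cite{tak}. Discarding orbits of prime size is a classical way to count modulo a prime, used for model counts by Blatter and Specker~\cite{bs}.

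\section{Conclusions}

We determined which copy-invariant constraints have a modular Skolemization with two variables. Cancellation supplies existential and modular quantifiers and nothing else, and the field of weights decides which moduli are available. For other constraints, Theorem~\ref{thm:local} gives a necessary condition, and the example of two camps shows that more can be encoded. We leave their exact classification open.

\appendix

\section{Proof of Theorem~\ref{thm:term}}\label{app:term}

We first shrink templates, then show that rounds do at least as well, and finally apply both facts to a power of $H$.

\paragraph{Reduce the Template}
An \emph{array} $X$ on a sorted set $V$ consists of numbers $X_t(u,v)=X_{\bar t}(v,u)$ for all $u,v\in V$ and $t\neq0$. For a multigraph $G$ on $V$, let $X(G)$ be the product of $X_t(u,v)$ over its edges. The multigraphs on $V$ form a monoid under the union $\uplus$ of edge multisets. Distinct arrays give distinct homomorphisms from this monoid to $(\CC,\cdot)$. By Dedekind's lemma, the functions $G\mapsto X(G)$ are thus \emph{linearly independent}.

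The edge weights $B$ of a template are an array on $C$. A coloring $f:V\to C$ gives the array $B^f$ on $V$ with entries $B_t(f(u),f(v))$. On the multigraphs on $V$, the function $Z_H$ is a linear combination of these arrays.

Two elements of the same sort are \emph{twins} in $X$ when they have the same row in every $X_t$. They then have the same columns too. A template is \emph{reduced} when it has no distinct twins and no color of weight zero. Deleting a color of weight zero preserves $Z_H$, and so does merging two twins while adding their weights. Finitely many such steps make any template reduced.

\begin{lemma}\label{lem:reduced}
Let $H=(C,a,B)$ be reduced.
\begin{itemize}
\item[(i)] If $Z_H=Z_{H'}$ on all multigraphs, then $H'$ has at least $|C|$ colors.
\item[(ii)] If $Z_H$ takes finitely many values on multigraphs, then every nonzero edge weight of $H$ is a root of unity.
\end{itemize}
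\end{lemma}

\begin{proof}
Expand $Z_H$ into arrays on the vertex set $V=C$. If $B^f=B$, then $f$ is injective because $B$ has no distinct twins, and so $f$ is a permutation. The coefficient of $B$ is therefore a positive integer multiple of $\prod_c a(c)$, and is nonzero.

For (i), let $B'$ be the edge weights of $H'$. Linear independence gives $B=(B')^f$ for some coloring $f$, which is again injective.

For (ii), linear independence gives multigraphs $G_i$ on $C$ and numbers $\kappa_i$ such that $\sum_i\kappa_iX(G_i)$ is $1$ for $X=B$, and $0$ for the other arrays in the expansion. Then $\sum_i\kappa_iZ_H(G\uplus G_i)$ is a fixed nonzero multiple of $B(G)$. Hence $B(G)$ takes finitely many values. These values include all powers of every edge weight.
\end{proof}

\paragraph{Compare Folds}
Let $\nP$ and $\nP'$ be networks on the same structure. A \emph{fold} $\nP\to\nP'$ consists of sets $L_v\subseteq C_v$ that contain all live colors, surjections $\pi:L_v\to C'_v$, and nonzero numbers $\lambda_{vu}(c)$ for $c\in L_v$ and neighbors $u$ of $v$, such that
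\begin{itemize}
\item[(F1)] the vector $M_{vu}(c,\cdot)/\lambda_{vu}(c)$, indexed by all of $C_u$, depends on $c$ only through $\pi c$;
\item[(F2)] $M'_{vu}(\pi c,\pi d)=M_{vu}(c,d)/(\lambda_{vu}(c)\lambda_{uv}(d))$ for $c\in L_v$ and $d\in L_u$;
\item[(F3)] $a'_v(c')=\sum_{c:\,\pi c=c'}a_v(c)\prod_u\lambda_{vu}(c)$.
\end{itemize}
A fold enlarges no color set. It preserves the value by (F2) and (F3), since choices that use a dead color contribute zero. The fold is \emph{full}, written $\nP\Rightarrow\nP'$, when each $L_v$ is the set of live colors and the fibers of $\pi$ are the parallel classes. A round is a full fold, so every network has one. A deletion or merge that turns a template $H$ into $H'$ induces a fold $H(A)\to H'(A)$ with all $\lambda$ equal to one.

\begin{lemma}\label{lem:triangle}
If $\nP\to\nP'$ and $\nP\Rightarrow\nP^\circ$, then $\nP'\to\nP^\circ$.
\end{lemma}

\begin{proof}
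Let the given folds be $(L,\pi,\lambda)$ and $(L^\circ,\pi^\circ,\lambda^\circ)$. Put $L'_v=\pi(L^\circ_v)$, and for live $c\in C_v$ put
\[
\pi'(\pi c)=\pi^\circ c,\qquad \lambda'_{vu}(\pi c)=\lambda^\circ_{vu}(c)/\lambda_{vu}(c).
\]
To see that this is well defined, let $c$ and $\tilde c$ be live with $\pi c=\pi\tilde c$. They are parallel by (F1), so $\pi^\circ c=\pi^\circ\tilde c$. The ratio of their nonzero rows at $u$ equals both $\lambda_{vu}(c)/\lambda_{vu}(\tilde c)$ and $\lambda^\circ_{vu}(c)/\lambda^\circ_{vu}(\tilde c)$, so they give the same $\lambda'$. The map $\pi'$ is onto because $\pi^\circ$ is.

A fiber of $\pi$ without live colors either contains a color with a zero row, or consists of colors of weight zero. Its image is dead, by (F2) in the first case and (F3) in the second. Hence $L'_v$ contains the live colors of $\nP'$.

For live $c$ and any $d\in L_u$, we have
\[
\frac{M'_{vu}(\pi c,\pi d)}{\lambda'_{vu}(\pi c)}=\frac{M_{vu}(c,d)}{\lambda^\circ_{vu}(c)\,\lambda_{uv}(d)}.
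\]
This depends on $c$ only through $\pi^\circ c$, which gives (F1). For live $d$, dividing by $\lambda'_{uv}(\pi d)$ gives (F2). Finally, in a fiber of $\pi$ that contains a live color, no color has a zero row, so all dead colors have weight zero. Therefore
\[
\sum_{c':\,\pi'c'=c^\circ}a'_v(c')\prod_u\lambda'_{vu}(c')
=\sum_{c:\,\pi^\circ c=c^\circ}a_v(c)\prod_u\lambda^\circ_{vu}(c)=a^\circ_v(c^\circ),
\]
which is (F3).
\end{proof}

\begin{lemma}\label{lem:greedy}
If $\nP_0\to\dots\to\nP_\ell$ and $\nP_0=\nQ_0\Rightarrow\dots\Rightarrow\nQ_\ell$, then no element has more colors in $\nQ_\ell$ than in $\nP_\ell$.
\end{lemma}

\begin{proof}
Suppose that $\nP\to\nP'$, $\nP\Rightarrow\nR$ and $\nP'\Rightarrow\nR'$. Lemma~\ref{lem:triangle} gives first $\nP'\to\nR$ and then $\nR\to\nR'$. So applying full folds to all members of a chain of folds yields another chain of folds.

We show by induction that a chain of folds leads from $\nP_i$ to $\nQ_i$, which proves the lemma. For $i=0$ the chain has one member. Given the chain for $i$, apply a full fold to each member, choosing $\nQ_{i+1}$ for the last one. The new chain starts at some $\nR$ with $\nP_i\Rightarrow\nR$, and $\nP_{i+1}\to\nR$ by Lemma~\ref{lem:triangle}.
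\end{proof}

\paragraph{Take a Tensor Power}
The network $\nP^{\otimes k}$ has color sets $C_v^k$, with weights and matrix entries multiplied over the $k$ coordinates. A tensor product of vectors is nonzero iff all factors are. Two nonzero tensor products are proportional iff their corresponding factors are. Hence a tuple of colors is live iff its coordinates are live, and two live tuples are parallel iff they are parallel in each coordinate. Applying $\pi$ coordinatewise and multiplying the $\lambda$, we find that
\begin{equation}\label{eq:tensor}
\nP\Rightarrow\nQ\quad\text{implies}\quad\nP^{\otimes k}\Rightarrow\nQ^{\otimes k}.
\end{equation}
Define the template $H^{\otimes k}$ in the same way, on $k$-tuples of colors of a common sort. Its partition function is $Z_H^k$, and $H^{\otimes k}(A)=H(A)^{\otimes k}$.

Let $H$ have $q$ colors. Choose $k\geq1$ with $k\equiv1\pmod{e-1}$ and $2^k>q$, so that $Z_H^k=Z_H$. Reduce $H^{\otimes k}$, and let $\ell$ be the number of steps taken. By Lemma~\ref{lem:reduced}(i), the reduced template has at most $q$ colors. For every $A$, these steps induce $\ell$ folds of $H(A)^{\otimes k}$ that leave at most $q$ colors at each element.

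Suppose that $\ell$ rounds on $H(A)$ leave $s$ colors at $v$. By~\eqref{eq:tensor}, there are $\ell$ full folds of $H(A)^{\otimes k}$ that leave $s^k$ colors at $v$. Lemma~\ref{lem:greedy} gives $s^k\leq q<2^k$, and so $s\leq1$.\qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

A Skolemization differs from the templates of Theorem~\ref{thm:term} in three respects. It is only defined on structures, it need not be multiplicative over disjoint unions, and it can put weights on pairs that are not neighbors. We remove these differences in turn.

\paragraph{Pass to Cells}
Let $F$ be the indicator function of $K$, and let $\forall x,\forall y,\psi$ be its Skolemization. Let $j$ range over the truth assignments to the new propositions, and let $\gamma_j$ be the weight of $j$. Let $C_j$ consist of the assignments to all atoms in the single variable $x$ that satisfy $\psi(x,x)$ under $j$. We treat the sets $C_j$ as disjoint. Each $c\in C_j$ has a sort and a weight $a(c)$. For $c,d\in C_j$ and any link $t$, including $0$, let $W_t(c,d)$ be the total weight of those assignments to the new atoms $\pred T(x,y)$ and $\pred T(y,x)$ that satisfy $\psi(x,y)\land\psi(y,x)$, given $j$, $c(x)$, $d(y)$ and $t(x,y)$. Then $W_t(c,d)=W_{\bar t}(d,c)\in\FF$. For a structure $A$ with domain $V$,
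\begin{equation}\label{eq:cells}
F(A)=\sum_j\gamma_j\sum_{f:V\to C_j}\ \prod_v a(f(v))\prod_{\{u,v\}}W_{t_{uv}}(f(u),f(v)).
\end{equation}
Here and below, $f$ preserves sorts and $\{u,v\}$ ranges over all pairs of distinct elements. To construct $m$ and $\Psi$, we only use that $F$ has this form and takes values in $\{0,1\}$.

\paragraph{Extend to Multigraphs}
Let $C_j^*=\{c\in C_j: W_0(c,c)\neq0\}$, and let $C$ be the union of these sets. For $c,d\in C$ and $t\neq0$, put $B_t(c,d)=W_t(c,d)/W_0(c,d)$ when $c$ and $d$ lie in the same $C_j^*$ and $W_0(c,d)\neq0$. Put $B_t(c,d)=0$ otherwise. For a multigraph $G$ on $V$, define
\begin{equation}\label{eq:star}
F^*(G)=\sum_j\gamma_j\sum_{f:V\to C^*_j}B^f(G)\prod_v a(f(v))\prod_{\{u,v\}}W_0(f(u),f(v)).
\end{equation}

Let $\Lambda\subset\CC$ be the ring generated by all $\gamma_j$, $a(c)$ and $W_t(c,d)$, the inverses of the nonzero $W_0(c,d)$, and a square root of each $W_0(c,c)$. We use the embedding theorem of Cassels~\cite{cas}: given finitely many nonzero elements of a finitely generated field of characteristic zero, there are infinitely many primes $p$ for which the field embeds in $\mathbb Q_p$ so that these elements become $p$-adic units. It follows that for each nonzero $r\in\Lambda$, there are infinitely many primes $p$ with a ring homomorphism $h:\Lambda\to\ZZ/p$ such that $h(r)\neq0$. For odd $p$, every homomorphism $h:\Lambda\to\ZZ/p$ satisfies
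\begin{equation}\label{eq:fermat}
h(z^p)=h(z)\quad(z\in\Lambda),\qquad h\bigl(W_0(c,c)^{(p-1)/2}\bigr)=1\quad(c\in C).
\end{equation}

\begin{lemma}\label{lem:lift}
We have $F^*(G)\in\{0,1\}$ for every nonempty multigraph $G$. If $p$ is an odd prime with a homomorphism $h:\Lambda\to\ZZ/p$, then $F(pA)=F^*(A)$ for every structure $A$.
\end{lemma}

\begin{proof}
Number the edges of $G$ from $1$ to $n$, and consider any $h:\Lambda\to\ZZ/p$ for an odd prime $p>2n+1$. Build a structure $\tilde G$ on $V\times\ZZ/p$ in which $(v,z)$ has the sort of $v$. If edge $i$ is $(u,v,t)$, then for every $z$ we give link $t$ to the pair $((u,z),(v,z+i))$. By the choice of $p$, each such pair has two distinct elements, and no pair is used twice in either orientation. All other pairs get link $0$.

The group $\ZZ/p$ acts on $\tilde G$ by translation, and hence on the terms of~\eqref{eq:cells} for $F(\tilde G)$. Orbits of size $p$ vanish under $h$. The fixed terms come from colorings $f$ of $V$. There are $p$ orbits of pairs between two fibers $\{u\}\times\ZZ/p$ and $\{v\}\times\ZZ/p$, and $(p-1)/2$ orbits of pairs within one fiber. In both cases some orbit has link $0$. The term of $f$ is therefore zero unless $W_0(f(u),f(v))\neq0$ for all $u$ and $v$, equal or not. In that case it is
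\[
\gamma_j\,B^f(G)^p\prod_v a(f(v))^p\,W_0(f(v),f(v))^{p(p-1)/2}\prod_{\{u,v\}}W_0(f(u),f(v))^{p^2}.
\]
By~\eqref{eq:fermat}, we get $h(F(\tilde G))=h(F^*(G))$. Thus $F^*(G)(F^*(G)-1)$ is mapped to zero by every $h$ with $p$ large enough, and it must itself be zero.

When $G$ is a structure $A$, we can replace all shifts $i$ by zero. The same computation then works for every odd $p$, with $\tilde G=pA$. It gives $h(F(pA))=h(F^*(A))$, and both arguments lie in $\{0,1\}$.
\end{proof}

From now on, we fix one odd prime $p$ with a homomorphism $h:\Lambda\to\ZZ/p$.

\paragraph{Split into Multiplicative Functions}
An isomorphism-invariant function $\chi$ on multigraphs is \emph{multiplicative} when $\chi(\emptyset)=1$ and $\chi(G+G')=\chi(G)\chi(G')$. A \emph{translate} of $F^*$ is a function $G\mapsto F^*(G+J)$ for a fixed multigraph $J$.

\begin{lemma}\label{lem:split}
$F^*$ is a finite linear combination of multiplicative functions $\chi$ with $\chi^p=\chi$, each of which is a linear combination of translates of $F^*$.
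\end{lemma}

\begin{proof}
Write $G\approx G'$ when $F^*(G+J)=F^*(G'+J)$ for all $J$. The classes form a commutative monoid $\Gamma$ under disjoint union, and $F^*$ is a function on $\Gamma$. By Lemma~\ref{lem:lift}, for nonempty $G$ and $G'$ it suffices to check the defining equality after applying $h$.

Let the \emph{profile} of a coloring $f:V\to C_j^*$ of $G$ be the map $d\mapsto h(\prod_vW_0(f(v),d))$ from $C_j^*$ to $\ZZ/p$. For each $j$ and each profile, add up the images under $h$ of the terms of~\eqref{eq:star} with that profile. The value $h(F^*(G+J))$ depends on $G$ only through this table of sums. There are finitely many tables, so $\Gamma$ is finite.

Next, let $\ZZ/p$ rotate the copies of $G$ in $pG+J$. Under $h$, only the colorings that agree on all copies contribute to~\eqref{eq:star}. Compare such a term with the corresponding term for $G+J$. Each factor that involves $G$ is raised to the power $p$ or $p^2$, and each vertex $v$ of $G$ adds a factor $W_0(f(v),f(v))^{p(p-1)/2}$. By~\eqref{eq:fermat}, we obtain $pG\approx G$.

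The translation operators $(T_Jg)(G)=g(G+J)$ on $\CC^\Gamma$ thus commute and satisfy $T_J^p=T_J$. They are simultaneously diagonalizable, and the projections onto their joint eigenspaces are polynomials in them. So $F^*$ is a sum of joint eigenvectors $g$, each a linear combination of translates of $F^*$. If $T_Jg=\chi(J)g$ for all $J$, then $\chi$ is multiplicative and $\chi^p=\chi$. Moreover $g(J)=\chi(J)g(\emptyset)$, so $g$ is a nonzero multiple of $\chi$.
\end{proof}

\paragraph{Recover Templates}
The next lemma removes the factors $W_0$.

\begin{lemma}\label{lem:template}
Each $\chi$ in Lemma~\ref{lem:split} is the partition function of a template whose edge weights are entries of $B$.
\end{lemma}

\begin{proof}
By~\eqref{eq:star}, on the multigraphs with a fixed vertex set, every translate of $F^*$ is a linear combination of arrays $B^f$. The same holds for $\chi$, say $\chi(G)=\sum_X\mu(X)X(G)$. The coefficients $\mu(X)$ are unique, and hence invariant under sort-preserving bijections. An array with $\mu(X)\neq0$ has at most $|C|$ twin classes. The empty array has coefficient one, so we can choose, over all vertex sets, an array with nonzero coefficient and the largest number of twin classes. Let $E$ be its set of twin classes and $Y$ the induced array on $E$. Then $Y$ has no distinct twins, and its entries are entries of $B$.

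For a vector $\mathbf n$ of positive integers indexed by $E$, choose a coloring $g:U\to E$ with fibers of sizes $\mathbf n$, and put $\nu(\mathbf n)=\mu(Y^g)$. By construction, $\nu$ is not identically zero. Fix $\mathbf n$, $g$, and a multigraph $G$ on a set $V$ disjoint from $U$. Both sides of $\chi(J)\chi(G)=\chi(J+G)$ are functions of a multigraph $J$ on $U$. Comparing their coefficients of $Y^g$ gives
\[
\nu(\mathbf n)\chi(G)=\sum_X\mu(X)X(G),
\]
where $X$ ranges over the arrays on $U\cup V$ that restrict to $Y^g$ on $U$.

Consider such an $X$ with $\mu(X)\neq0$. Elements of different fibers of $g$ are not twins in $X$, and by maximality $X$ has at most $|E|$ twin classes. Hence each twin class of $X$ meets $U$ in exactly one whole fiber. This means that $X=Y^{g\cup f}$ for a coloring $f:V\to E$. Distinct $f$ give distinct arrays, since $g$ is onto and $Y$ has no distinct twins. Writing $\mathbf n_f$ for the fiber sizes of $f$, we conclude that
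\begin{equation}\label{eq:shift}
\nu(\mathbf n)\chi(G)=\sum_{f:V\to E}\nu(\mathbf n+\mathbf n_f)\,Y^f(G).
\end{equation}

Let the polynomial ring $\CC[z_c:c\in E]$ act on functions of $\mathbf n$, with $z_c$ increasing coordinate $c$ of the argument by one. Equation~\eqref{eq:shift} says that for every $G$, the polynomial
\[
\sum_{f:V\to E}Y^f(G)\prod_{v\in V}z_{f(v)}\ -\ \chi(G)
\]
annihilates $\nu$. As $\nu\neq0$, its annihilator is a proper ideal. By the Nullstellensatz, these polynomials have a common zero $\alpha\in\CC^E$. So $\chi$ is the partition function of $(E,\alpha,Y)$.
\end{proof}

\paragraph{Read Off the Sentence}
We now have a finite sum $F^*=\sum_i\kappa_iZ_{H_i}$ with $Z_{H_i}^p=Z_{H_i}$. We may take each $H_i$ to be reduced, since reduction creates no new edge weights. By Lemma~\ref{lem:reduced}(ii), the nonzero edge weights of the $H_i$ are roots of unity. They lie in $\FF$, so they generate a finite cyclic group whose order $N$ is admissible. If the binary predicates have nonnegative weights, all entries of $B$ are nonnegative, and $N=1$.

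Apply rounds to $H_i(A)$. The \emph{state} of an element $v$ consists of its sort, its current color set $C_v$, and its current weights $a_v$. Each $M_{vu}$ remains a restriction of the edge weights of $H_i$, and is determined by $t_{vu}$, $C_v$ and $C_u$. Call $(t_{vu},C_u)$ the \emph{kind} of the neighbor $u$. Which colors of $v$ are dead or parallel depends only on the state of $v$ and on which kinds of neighbor exist. A factor $\lambda_{vu}(c)$ depends only on $c$, on its representative $c_0$, and on the kind of $u$. It is a quotient of nonzero edge weights, and hence an $N$th root of unity. The next state of $v$ is therefore determined by its current state, the kinds of neighbor that exist, and the number of neighbors of each kind modulo $N$.

By induction, only finitely many states occur after any fixed number of rounds, over all structures, and each is defined by a local formula of modulus $N$.

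By Theorem~\ref{thm:term}, after $\ell_i$ rounds each element has at most one color, where $\ell_i$ does not depend on $A$. At that point the value of the network is nonzero iff every element has a live color. This holds iff no color set is empty after one further round. Hence there is a local formula $\theta_i$ of modulus $N$ such that $Z_{H_i}(A)\neq0$ iff $A\models\forall x,\theta_i(x)$.

Finally, let $m=p(p-1)$. Lemma~\ref{lem:lift} and multiplicativity give
\[
F(mA)=F^*((p-1)A)=\sum_i\kappa_iZ_{H_i}(A)^{p-1}=\sum_{i:\ A\models\forall x,\theta_i(x)}\kappa_i.
\]
Whether $mA\in K$ thus depends only on which of the sentences $\forall x,\theta_i(x)$ hold in $A$. A Boolean combination of them is the required $\Psi$.\qed

\section{Proof of Corollary~\ref{cor:hom}}\label{app:hom}

Simple graphs are the structures that use only one particular sort and one particular nonzero link. A weighted graph becomes a template when we give the other sorts no colors and the other nonzero links weight zero.

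Suppose that $K$ is representable. Its indicator function has the form~\eqref{eq:cells} with $W_0=1$, and $A+A'\in K$ holds iff both $A$ and $A'$ are in $K$. In particular $K$ is copy-invariant. By Appendix~\ref{app:local}, it is defined by a Boolean combination of sentences $\forall x,\theta_i(x)$, of modulus at most two if the weights are real. Let the \emph{type} of a vertex record which $\theta_i$ it satisfies. Membership in $K$ depends only on the set of types that occur. Let $\theta(x)$ say that the type of $x$ occurs in some member of $K$, so that all members satisfy $\forall x,\theta(x)$. Conversely, suppose that $A$ satisfies this sentence. Take a disjoint union $A'\in K$ of members that together contain all types of $A$. Then $A+A'$ has the same types as $A'$, so $A+A'\in K$ and hence $A\in K$.

For the other direction, apply Proposition~\ref{prop:forward} to $\forall x,\theta(x)$. It introduces no propositions, and its weights are real when the modulus is two. Each formula $\phi(x,y)$ whose quantifier is eliminated contains a nonzero link. On a pair with link $0$, the added formulas are therefore satisfied in exactly one way, with all $\pred T_i$ false and weight one. So~\eqref{eq:cells} has a single index $j$, with $\gamma_j=1$ and $W_0=1$, and it is a partition function.\qed

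\begin{thebibliography}{99}\small
\bibitem{beame} P.~Beame, G.~Van den Broeck, E.~Gribkoff and D.~Suciu. Symmetric weighted first-order model counting. In \emph{PODS}, 2015.
\bibitem{bs} C.~Blatter and E.~Specker. Recurrence relations for the number of labeled structures on a finite set. In \emph{Logic and Machines}, LNCS 171, 1984.
\bibitem{cg19} J.-Y.~Cai and A.~Govorov. Perfect matchings, rank of connection tensors and graph homomorphisms. In \emph{SODA}, 2019. arXiv:1909.03179.
\bibitem{cg20} J.-Y.~Cai and A.~Govorov. On a theorem of Lov\'asz that $\hom(\cdot,H)$ determines the isomorphism type of $H$. In \emph{ITCS}, 2020. arXiv:1909.03693.
\bibitem{cas} J.~W.~S.~Cassels. An embedding theorem for fields. \emph{Bull. Austral. Math. Soc.} 14, 1976.
\bibitem{fls} M.~Freedman, L.~Lov\'asz and A.~Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. \emph{J. Amer. Math. Soc.} 20, 2007.
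\bibitem{ggjt} L.~A.~Goldberg, M.~Grohe, M.~Jerrum and M.~Thurley. A complexity dichotomy for partition functions with mixed signs. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{kl} A.~Kuusisto and C.~Lutz. Weighted model counting beyond two-variable logic. In \emph{LICS}, 2018.
\bibitem{kuz20} O.~Ku\v{z}elka. Complex Markov logic networks: Expressivity and liftability. In \emph{UAI}, 2020.
\bibitem{kuz21} O.~Ku\v{z}elka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. \emph{J. Artif. Intell. Res.} 70, 2021.
\bibitem{llt} B.~Larose, C.~Loten and C.~Tardif. A characterisation of first-order constraint satisfaction problems. \emph{Log. Methods Comput. Sci.} 3(4), 2007.
\bibitem{lov} L.~Lov\'asz. The rank of connection matrices and the dimension of graph algebras. \emph{European J. Combin.} 27, 2006.
\bibitem{mbs} S.~Malhotra, D.~Bizzaro and L.~Serafini. Lifted inference beyond first-order logic. \emph{Artificial Intelligence}, 2025.
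\bibitem{sch} A.~Schrijver. Graph invariants in the spin model. \emph{J. Combin. Theory Ser. B} 99, 2009.
\bibitem{sun} S.~Sun, A.~Klipfel, O.~Ku\v{z}elka, Y.~Wang and Y.~Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391, 2026.
\bibitem{tak} M.~Takahashi. Parallel reductions in $\lambda$-calculus. \emph{Inform. and Comput.} 118, 1995.
\bibitem{vdb} G.~Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In \emph{NIPS}, 2011.
\bibitem{vmd} G.~Van den Broeck, W.~Meert and A.~Darwiche. Skolemization for weighted first-order model counting. In \emph{KR}, 2014. arXiv:1312.5378.
\end{thebibliography}

\end{document}
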